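\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newcommand{\K}{{\cal K}}
\newcommand{\Z}{{\cal Z}}
\newcommand{\Su}{{\cal S}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{plain}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\theoremstyle{definition}
\newtheorem{example}{\bf Example}

\title{\bf When stability forces fairness:\\ the Myerson and position values in social networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Myerson (1977) showed that his fair allocation rule is stable: in a superadditive game, a new edge never hurts its end nodes. We prove a converse. On zero-normalised superadditive games, the Myerson value is the only stable rule that satisfies component efficiency, additivity, equal treatment and the superfluous link property. The position value also has these four properties. We then restrict to the symmetric games of this class, which are those used to measure centrality. Among the measures that distribute the dividends of the link game with anonymous shares that depend rationally on the number of leaves attached to a node, only Myerson centrality is stable for all such games on all graphs. Finally, we show that if the Position centrality of L\'opez {\it et al.} (2023) is stable on all graphs, then its game lies within a bounded distance of a multiple of the attachment game, and is such a multiple if it is convex.
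\end{abstract}

\section{Introduction}

The members of a social network usually have some control over their own relations. It is therefore natural to ask of a centrality measure that no member can become more central by dropping one of them. This requirement goes back to Sabidussi (1966), and its strict form is the score monotonicity of Boldi and Vigna (2014). It cannot be taken for granted. Boldi {\it et al.} (2022) show that eigenvector centrality and PageRank are not score monotone on undirected graphs.

In cooperative game theory the same requirement was introduced by Myerson (1977), who called it {\em stability}. He characterised his value by component efficiency and {\em fairness}, which says that an edge is worth the same to both its ends, and he deduced that the value is stable for superadditive games. The centrality measures of G\'omez {\it et al.} (2003) and the Attachment centrality of Skibski {\it et al.} (2019) are Myerson values of symmetric games. Hence they are fair, and they are stable when the game is superadditive.

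Fairness is questionable when the two ends of an edge play very different roles. For this reason L\'opez {\it et al.} (2023) proposed a family of centralities based on the position value (Meessen, 1988; Borm {\it et al.}, 1992). They proved that the ends of a new edge do not lose if the game is the attachment game, or if the game is convex and the edge joins two components. They noted that an end can lose in other cases, and they asked for an explanation of these losses and for an analysis of other members of the family. Behind both questions lies a more general one. Can fairness be given up without giving up stability?

In this paper we give three answers, for successively smaller classes of games and of rules.
\begin{itemize}
\item For zero-normalised superadditive games on any fixed set of players, a stable rule that satisfies component efficiency, additivity, equal treatment and the superfluous link property is the Myerson value (Theorem \ref{main}). Under these four axioms, stability and fairness are therefore equivalent.
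\item If stability is required only for the symmetric games of that class, on graphs of all sizes, the conclusion persists for the rules that distribute the dividends of the link game by a {\em rational} sharing scheme (Theorem \ref{centralities}). Shares proportional to degree, closeness, harmonic centrality or PageRank are all of this kind.
\item For the position value and a single zero-normalised superadditive game $v(S)=f(|S|)$, stability on all graphs forces $c(s-6)\le f(s)\le cs$ for some constant $c$. In the convex case it forces $f(s)=c(s-1)$ (Theorem \ref{position}). Up to scale, the attachment game is thus the only convex game for which Position centrality is stable.
\end{itemize}

The closest earlier results are the characterisations of Borm {\it et al.} (1992) for cycle-free graphs. They also use component efficiency, additivity and superfluous links, and they separate the two values by an axiom prescribing, in certain situations, either equal payoffs or payoffs proportional to degree. In Theorem \ref{main} the separation is made by an incentive constraint. Stability, also called link monotonicity, was derived from other axioms by Dutta {\it et al.} (1998) in their study of link formation. Related monotonicity properties have been examined by Slikker (2005b) and, for voting games, by Napel {\it et al.} (2012). Distributing dividends by a measure of power in the graph is the idea of the Harsanyi power solutions of van den Brink {\it et al.} (2011), who apply it to the graph-restricted game. We know of no earlier characterisation in which stability takes the place of fairness.

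The paper is organised in the following way. Section 2 fixes the notation. Section 3 contains the characterisation of the Myerson value. Section 4 deals with dividend centralities and Section 5 with Position centrality. Section 6 gives some conclusions, and three analytic lemmas are proved in the Appendix.

\section{Preliminaries}

\subsection{Coalitional games}

A {\em game} on a finite set $N$ is a map $v:2^N\to\mathbb{R}$ with $v(\emptyset)=0$. The {\em surplus} of two disjoint coalitions is
$$m_v(A,B)=v(A\cup B)-v(A)-v(B).$$
The game is {\em superadditive} if $m_v\ge0$, {\em convex} if $m_v$ is nondecreasing in both arguments, and {\em zero-normalised} if $v(\{i\})=0$ for all $i$. Let $\Z^N$ be the vector space of zero-normalised games and $\Su^N$ the cone of its superadditive members. The {\em unanimity game} $u_T$ equals $1$ on the supersets of $T$ and $0$ elsewhere. The games $u_T$ with $|T|\ge2$ are convex, belong to $\Su^N$ and form a basis of $\Z^N$. We write $\one_T$ for the indicator vector of $T$. The Shapley value is the linear map $\phi$ with $\phi(u_T)=\one_T/|T|$.

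The {\em Harsanyi dividends} of any set function $w$ are
$$\lambda_L(w)=\sum_{T\subseteq L}(-1)^{|L|-|T|}w(T),\qquad\text{so that}\qquad w(L)=\sum_{T\subseteq L}\lambda_T(w).$$
An element $e\in L$ is {\em null in $L$} if $w(T\cup\{e\})=w(T)$ for all $T\subseteq L$. If $L$ has a null element, then $\lambda_L(w)=0$.

A {\em functionality} is a function $f$ on the positive integers such that $f(1)=0$ and
$$m(a,b):=f(a+b)-f(a)-f(b)\ge0\quad\text{for all }a,b\ge1.$$
It defines a symmetric game $v(S)=f(|S|)$ in $\Su^N$ for every $N$. We put $d(s)=f(s+1)-f(s)=m(s,1)\geq 0$, and call $f$ {\em convex} if $d$ is nondecreasing. The {\em attachment}, {\em messages} and {\em conferences} games correspond to $2(s-1)$, $s(s-1)$ and $2^s-s-1$, respectively.

\subsection{Graphs}

Graphs $(N,E)$ are finite, undirected and simple unless otherwise stated, and edges are two-element sets. We write $E_i$ for the set of edges containing $i$, $E[S]$ for the set of edges contained in $S$, and $E+e$, $E-e$ for the addition and deletion of an edge. The set of components of $(S,E[S])$, including isolated nodes, is $\K(S,E)$. A coalition $S$ is {\em connected in $E$} if it has only one such component. A nonempty edge set $L$ is also regarded as a graph on the set $N[L]$ of its end nodes.

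A graph is a {\em block} if it is connected and has no cutvertex. The blocks of a graph are its maximal subgraphs with this property, and an {\em end-block} is one that contains exactly one cutvertex of the graph. A connected graph that is not a block has at least two end-blocks.

The {\em rank} of an edge set is $r(L)=|N|-|\K(N,L)|$. Up to sign, $\lambda_L(r)$ is the beta invariant of Crapo (1967). We use the following case of his theorem: {\em for a nonempty edge set $L$ of a loopless multigraph,}
\begin{equation}
\lambda_L(r)\ne0\quad\text{\em if and only if}\quad L\text{ \em is a block.}
\label{crapo}
\end{equation}

\subsection{Myerson and Position centralities}

For $v\in\Z^N$, the {\em graph-restricted game} and the {\em link game} are
$$v_E(S)=\sum_{C\in\K(S,E)}v(C),\qquad w^v(L)=v_L(N).$$
Note that $v_E(S)=w^v(E[S])$. If an edge set $L$ is not connected, then on its subsets $w^v$ is a sum of two functions, each of which has a null edge. Hence $\lambda_L(w^v)=0$, as in Lemma 1 of L\'opez {\it et al.} (2023). It follows that
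\begin{equation}
v_E=\sum_{L\subseteq E\text{ connected}}\lambda_L(w^v)\,u_{N[L]}.
\label{expansion}
\end{equation}
The {\em Myerson value} and the {\em position value} are
$$\mu(v,E)=\phi(v_E),\qquad \pi_i(v,E)=\frac12\sum_{e\in E_i}\phi_e(E,w^v),$$
where $(E,w^v)$ is the link game with player set $E$. When $v$ is given by a functionality, they are called {\em Myerson centrality} and {\em Position centrality}.

\section{A characterisation of the Myerson value}

In this section $N$ is fixed and $n=|N|$. A {\em rule} $\psi$ assigns a vector $\psi(v,E)\in\mathbb{R}^N$ to every $v\in\Su^N$ and every graph $(N,E)$. We consider the following axioms.

\medskip\noindent{\bf Component efficiency.}
$\sum_{i\in C}\psi_i(v,E)=v(C)$ for every $C\in\K(N,E)$.

\medskip\noindent{\bf Additivity.}
$\psi(v+v',E)=\psi(v,E)+\psi(v',E)$.

\medskip\noindent{\bf Equal treatment.}
If exchanging $i$ and $j$ preserves both $v$ and $E$, then $\psi_i(v,E)=\psi_j(v,E)$.

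\medskip\noindent{\bf Superfluous link property.}
If $e$ is null in $E$ for $w^v$, then $\psi(v,E)=\psi(v,E-e)$.

\medskip\noindent{\bf Stability.}
$\psi_i(v,E+e)\ge\psi_i(v,E)$ whenever $i\in e$.

\medskip
We call the first four the {\em basic axioms}. Both $\mu$ and $\pi$ satisfy them. We say that $\psi$ is {\em stable for $v$} if the last inequality holds for that game and every graph. Deleting the edges of $i$ one at a time shows that a component efficient rule that is stable for $v$ satisfies
\begin{equation}
\psi_i(v,E)\ge\psi_i(v,E\setminus E_i)=0.
\label{nonneg}
\end{equation}

Suppose that $\psi$ satisfies all five axioms. The map $t\mapsto\psi_i(tv,E)$ is additive and nonnegative on $[0,\infty)$, so it is linear. Since $\Z^N=\Su^N-\Su^N$, each $\psi(\cdot,E)$ has a unique linear extension to $\Z^N$. We use this extension from now on. It is still component efficient.

The first lemma identifies games for which the stability inequalities have no slack.

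\begin{lemma}
\label{pair}
Let $e=\{x,y\}$. If $\psi$ satisfies the basic axioms and is stable for $u_e$, then $\psi(u_e,E)=\frac12\one_e$ for every $E$ containing $e$.
\end{lemma}

\begin{proof}
Let $E'=(E\setminus E_x)+e$. A subset of $E'$ connects $x$ and $y$ if and only if it contains $e$. The other edges of $E'$ can therefore be deleted one by one as superfluous, and $\psi(u_e,E')=\psi(u_e,\{e\})=\frac12\one_e$. By stability, $\psi_x(u_e,E)\ge\psi_x(u_e,E')=\frac12$. In the same way, $\psi_y(u_e,E)\ge\frac12$. All payoffs are nonnegative by \eqref{nonneg} and they add up to $1$, so the result follows.
\end{proof}

This allows us to extend stability beyond superadditive games. Call $v\in\Z^N$ {\em $E$-admissible} if $m_v(A,B)\ge0$ for all disjoint $A,B$ that are not joined by an edge of $E$.

\begin{lemma}
\label{key}
Let $\psi$ satisfy the five axioms and let $v$ be $E$-admissible. Then $\psi_i(v,E+e)\ge\psi_i(v,E)$ whenever $i\in e$.
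\end{lemma}

\begin{proof}
Let $b=\sum_{e'\in E}u_{e'}$. The surplus $m_b(A,B)$ is the number of edges of $E$ between $A$ and $B$. Hence $v+tb\in\Su^N$ for $t$ large enough, and
$$\psi_i(v+tb,E+e)\ge\psi_i(v+tb,E).$$
By Lemma \ref{pair}, $\psi(b,E+e)=\psi(b,E)$, so the terms in $t$ cancel.
\end{proof}

\begin{theorem}
\label{main}
The Myerson value is the unique rule on $\Su^N$ that satisfies Component efficiency, Additivity, Equal treatment, the Superfluous link property and Stability.
\end{theorem}

\begin{proof}
Stability of $\mu$ is due to Myerson (1977). Indeed, for $i\in e\notin E$,
\begin{equation}
\mu_i(v,E+e)-\mu_i(v,E)=\sum_{S\supseteq e}\frac{(|S|-1)!\,(n-|S|)!}{n!}\bigl(v_{E+e}(S)-v_E(S)\bigr)\ge\frac{v(e)}{n(n-1)},
\label{gain}
\end{equation}
because every term is nonnegative. Now let $\psi$ satisfy the five axioms.

\medskip
{\em Step 1. If $|S|\ge2$ and $S$ is connected in $E$, then $\psi(u_S,E)=\one_S/|S|$.}

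Suppose that no edge of $E$ joins $A$ and $B$. If $S\subseteq A\cup B$, then $S\subseteq A$ or $S\subseteq B$. Thus $m_{u_S}(A,B)=0$, and both $u_S$ and $-u_S$ are $E$-admissible. Lemma \ref{key} gives
\begin{equation}
\psi_i(u_S,E+e)=\psi_i(u_S,E)\quad\text{whenever $i\in e$ and $S$ is connected in $E$.}
\label{neutral}
\end{equation}
If $i\notin S$, then $S$ is connected in $E\setminus E_i$, so $\psi_i(u_S,E)=\psi_i(u_S,E\setminus E_i)=0$. The members of $S$ therefore share one unit.

We proceed by induction on the number of edges missing from $E$. If $i\in S$ is not adjacent to some node $j$, then \eqref{neutral} and the induction hypothesis for $E+\{i,j\}$ give $\psi_i(u_S,E)=1/|S|$. The remaining members of $S$ are adjacent to every other node. By Equal treatment they share what is left equally, so they also receive $1/|S|$ each. This last argument covers the base case of the complete graph.

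By Step 1 and \eqref{expansion},
\begin{equation}
\psi(v_E,E)=\mu(v,E)\quad\text{for all }v\in\Z^N.
\label{restricted}
\end{equation}

{\em Step 2. $\psi(\cdot,E)=\mu(\cdot,E)$ on $\Z^N$.}

We use induction on $|E|$. Both sides vanish for $E=\emptyset$. By linearity and \eqref{restricted}, it is enough to prove that $\psi(h,E)=0$ for $h=v-v_E$, where $v\in\Z^N$ is a unanimity game. The game $h$ vanishes on the coalitions that are connected in $E$, so $h_{E'}=0$ for all $E'\subseteq E$.

Let $e\in E$. We claim that $h$ is $(E-e)$-admissible. Take disjoint $A,B$ that are not joined by an edge of $E-e$. If $e$ does not join them either, then $m_{v_E}(A,B)=0$ and $m_h(A,B)=m_v(A,B)\ge0$. Otherwise $e$ joins some $A'\in\K(A,E)$ to some $B'\in\K(B,E)$, and
$$m_h(A,B)=m_v(A,B)-m_v(A',B')\ge0$$
by the convexity of $v$. This proves the claim.

For $i\in e$, Lemma \ref{key} and the induction hypothesis now give
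$$\psi_i(h,E)\ge\psi_i(h,E-e)=\mu_i(h,E-e)=0.$$
Isolated nodes receive $0$. Thus all the coordinates of $\psi(h,E)$ are nonnegative, and their sum is $h_E(N)=0$. Hence $\psi(h,E)=0$.
\end{proof}

Consequently, under every unfair rule that satisfies the basic axioms, there is a superadditive game and a graph in which some player gains by deleting one of her own edges.

\begin{example}
For $n\ge3$, none of the five axioms can be omitted. Each of the following rules differs from $\mu$ and satisfies all the axioms but the one indicated.
\begin{itemize}
\item {\em Stability:} the position value.
\item {\em Component efficiency:} the zero rule.
\item {\em Equal treatment:} the vector of marginal contributions in $v_E$ for a fixed order of the players. It is stable because the edges of a player do not affect the worth of her predecessors.
\item {\em Additivity:} the average of those vectors over the orders along which $v(N\setminus\{i\})$ is nondecreasing.
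\item {\em Superfluous link property:} start from $\mu$ and, for each ordered triple of distinct nodes $(x,y,k)$ with $\{x,y\},\{y,k\}\in E$, let $x$ pay $n^{-3}v(\{x,y\})$ to $k$. A new edge $e$ raises the payments made by each of its ends by at most $(n-2)n^{-3}v(e)$, so the rule is stable by \eqref{gain}.
\end{itemize}
\end{example}

\section{Dividend centralities}

The proof of Theorem \ref{main} uses games that are neither symmetric nor convex, whereas a centrality measure only needs symmetric games. We now show that, for a broad class of measures built in the same way as Position centrality, this restriction does not change the conclusion. From here on the node set is allowed to vary, and {\em stable for $f$} means stable for the game $f(|S|)$ on every finite node set.

A {\em sharing scheme} $\omega$ assigns to each connected edge set $L$ real numbers $\omega_i(L)$, $i\in N[L]$, which add up to $1$ and are anonymous, that is, invariant under graph isomorphisms. We set $\omega_i(L)=0$ for $i\notin N[L]$. The associated {\em dividend rule} is
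$$\sigma^\omega_i(v,E)=\sum_{L\subseteq E\text{ connected}}\lambda_L(w^v)\,\omega_i(L).$$
Every dividend rule satisfies the basic axioms. By \eqref{expansion}, the {\em equal shares} $\omega_i(L)=1/|N[L]|$ give the Myerson value. The shares $\omega_i(L)=|L_i|/(2|L|)$ give the position value (Slikker, 2005a).

\subsection{Networks with relays}

As an intermediate step we consider the convex games
$$t_R(S)=\max\{|S\cap R|-1,0\},\qquad R\subseteq N.$$
Up to a factor $2$, $t_R$ is the attachment game among the members of $R$, with the remaining nodes acting as relays. Its link game is $|R|$ minus the number of components that meet $R$.

\begin{proposition}
\label{relays}
If $\sigma^\omega$ is stable for $t_R$, for all finite $N$ and all $R\subseteq N$, then $\omega$ is the scheme of equal shares.
\end{proposition}

\begin{proof}
For connected $L$, let $\delta(L)=\omega(L)-\one_{N[L]}/|N[L]|$ and let $k(L)$ be the number of end-blocks of $L$. We must prove that $\delta(L)=0$.

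\medskip
{\em Case $k(L)\le2$.} Fix a pair $e$ and let $w$ be the link game of $t_e=u_e$. For every edge set $T\not\ni e$ we have $w(T+e)=1$ and $r(T+e)-r(T)=1-w(T)$. Hence, for nonempty $L\not\ni e$,
$$\lambda_{L+e}(w)=-\lambda_L(w)=\lambda_{L+e}(r).$$
By \eqref{crapo}, these numbers are nonzero exactly when $L+e$ is a block. Lemma \ref{pair} gives $\sigma^\omega(u_e,E+e)=\frac12\one_e$, which is the contribution of the dividend of $\{e\}$ alone. So, for all $E\not\ni e$,
$$\sum_{\substack{\emptyset\ne L\subseteq E\\ L+e\text{ a block}}}\lambda_L(w)\bigl(\omega(L)-\omega(L+e)\bigr)=0.$$
By induction on $|E|$, every term vanishes. That is, $\omega(L)=\omega(L+e)$ whenever $L\neq\emptyset$ and $L+e$ is a block.

A block remains a block when an edge is added between two of its nodes. It therefore has the same shares as the complete graph on its nodes, and these are equal by anonymity. A graph with two end-blocks becomes a block when we join a non-cutvertex of one to a non-cutvertex of the other. So its shares are equal too.

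\medskip
{\em Case $k(L)\ge3$.} Suppose that $\delta(L)\ne0$. Choose such an $L$ with $k=k(L)$ minimal and, subject to this, with the fewest edges. Put $N=N[L]$, let $R$ consist of one non-cutvertex from each end-block, and let $w$ be the link game of $t_R$. No two nodes of $R$ are adjacent in $L$.

We first check that $\lambda_L(w)\ne0$. Identify all the nodes of $R$, and let $r'$ be the rank function after this identification. Counting components gives $w=r-r'$. The identification turns $L$ into a loopless multigraph that is a block. Indeed, deleting $R$ from $L$ leaves a connected graph, and after deleting any node outside $R$ every component meets $R$. By \eqref{crapo}, $\lambda_L(r')\ne0$ and $\lambda_L(r)=0$.

Let $E$ consist of $L$ and all the pairs contained in $R$. We claim that $L$ is the only connected $L'\subseteq E$ with $\lambda_{L'}(w)\delta(L')\ne0$. Such an $L'$ has at least $k$ end-blocks. Each of them contains a node of $R$ that is not a cutvertex of $L'$, since otherwise its edges would be null in $L'$. As $|R|=k$, there are exactly $k$ end-blocks, and the nodes of $R$ are non-cutvertices lying in different ones. Thus no edge of $L'$ joins two nodes of $R$. So $L'\subseteq L$, and $L'=L$ by minimality.

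Now take $i\in N$ and $e\in L_i$. The set $R$ is a clique in both $E$ and $E-e$, so both graph-restricted games equal $t_R$, and $\mu(t_R,E)=\mu(t_R,E-e)$. By the claim,
$$0\le\sigma^\omega_i(t_R,E)-\sigma^\omega_i(t_R,E-e)=\lambda_L(w)\,\delta_i(L).$$
This holds for all $i\in N$, while $\sum_i\delta_i(L)=0$ and $\lambda_L(w)\ne0$. Hence $\delta(L)=0$, a contradiction.
\end{proof}

\subsection{Symmetric games}

A symmetric game cannot single out a set $R$, but the graph can do so if many leaves are attached to the nodes of $R$. To exploit this we need some regularity of the shares. For $x\in N[L]$, let $L^{x,a}$ be the graph obtained by attaching $a$ new leaves to $x$. A sequence $\rho(0),\rho(1),\dots$ is {\em rational} if $\rho(a)=P(a)/Q(a)$ for polynomials $P,Q$, where $Q$ does not vanish at any nonnegative integer. A sharing scheme is {\em rational} if $a\mapsto\omega_i(L^{x,a})$, $a\ge0$, is rational for every connected $L$ and all $i,x\in N[L]$.

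The Myerson and position schemes are rational, and so are all their mixtures. The same is true of shares proportional to a positive integer power of the degree, to closeness, to harmonic centrality or to PageRank, computed in $L$. For PageRank, merging the new leaves into one state gives a nonsingular linear system of fixed size whose coefficients are rational in $a$.

The next lemma, proved in the Appendix, is the only place where rationality is used.

\begin{lemma}
\label{rational}
Let $\rho$ be a rational sequence and $0<z<1$. If a bounded closed interval contains all the numbers
$$U_K=\sum_{a=0}^K\binom Ka(z-1)^a\rho(a),\qquad K=0,1,2,\dots,$$
then it contains $0$.
\end{lemma}

\begin{theorem}
\label{centralities}
Let $\omega$ be a rational sharing scheme. Then $\sigma^\omega$ is stable for every functionality if and only if $\omega$ is the scheme of equal shares, in which case $\sigma^\omega$ is Myerson centrality.
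\end{theorem}

\begin{proof}
Sufficiency follows from \eqref{gain}. Assume that $\sigma^\omega$ is stable for every functionality. Given a graph $(N,E)$ and $i\in e\in E$, define for any function $w$ on the subsets of $E$
$$D(w)=\sum_{\substack{L\subseteq E\text{ connected}\\ e\in L}}\lambda_L(w)\,\omega_i(L).$$
This functional is linear, it vanishes on constants, and $D(w^v)=\sigma^\omega_i(v,E)-\sigma^\omega_i(v,E-e)$. Fix $z\in(0,1)$. For $R\subseteq N$ and $T\subseteq E$ let
$$Z_R(T)=\sum_{C\in\K(N,T),\ C\cap R=\emptyset}z^{|C|}.$$
We prove by induction on $|R|$, simultaneously for all graphs and all choices of $i$ and $e$, that
\begin{equation}
-D(r)\le D(Z_R)\le0.
\label{sandwich}
\end{equation}

For $R=\emptyset$, consider $f_1(s)=zs-z^s$ and $f_2(s)=s-1-f_1(s)$. Both vanish at $1$, and their surpluses are $z^a+z^b-z^{a+b}$ and $(1-z^a)(1-z^b)$, so both are functionalities. Up to additive constants their link games are $-Z_\emptyset$ and $r+Z_\emptyset$. Stability gives \eqref{sandwich}.

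For the inductive step let $x\in N\setminus R$ and $Y=Z_R-Z_{R\cup\{x\}}$. The value $Y(T)$ depends only on the component of $x$. Hence, for nonempty $L$, we have $\lambda_L(Y)=0$ unless $L$ is connected and $x\in N[L]$. Attach $K$ new leaves to $x$, let $F$ be the set of new edges, and mark the objects of the enlarged graph with a tilde. For $T\subseteq E$ and $J\subseteq F$,
$$\tilde r(T\cup J)=r(T)+|J|,\qquad \tilde Z_R(T\cup J)=Z_{R\cup\{x\}}(T)+z^{|J|}Y(T)+z(K-|J|).$$
Thus, if $e\in L\subseteq E$ and $|J|=a\ge1$, then
$$\lambda_{L\cup J}(\tilde r)=0,\qquad \lambda_{L\cup J}(\tilde Z_R)=(z-1)^a\lambda_L(Y),$$
whereas $\lambda_L(\tilde r)=\lambda_L(r)$ and $\lambda_L(\tilde Z_R)=\lambda_L(Z_{R\cup\{x\}})+\lambda_L(Y)$. It follows that
$$\tilde D(\tilde r)=D(r),\qquad \tilde D(\tilde Z_R)=D(Z_{R\cup\{x\}})+U_K,$$
where $U_K$ is the sum in Lemma \ref{rational} for the rational sequence
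$$\rho(a)=\sum_{\substack{L\subseteq E\text{ connected}\\ e\in L,\ x\in N[L]}}\lambda_L(Y)\,\omega_i(L^{x,a}).$$
The induction hypothesis in the enlarged graph gives $-D(r)\le D(Z_{R\cup\{x\}})+U_K\le0$ for all $K$. By Lemma \ref{rational}, the same inequalities hold with $0$ in place of $U_K$. This proves \eqref{sandwich}.

Finally, let $z\to1$. Then $r(T)+Z_R(T)$ tends to $|N|$ minus the number of components of $(N,T)$ that meet $R$, which is $w^{t_R}(T)$ up to a constant. By \eqref{sandwich}, $D(w^{t_R})\ge0$. So $\sigma^\omega$ is stable for every $t_R$, and Proposition \ref{relays} applies.
\end{proof}

In particular, no mixture $(1-\varepsilon)\mu+\varepsilon\pi$ with $\varepsilon\neq0$ is stable for every functionality, however small $\varepsilon$ may be.

\section{Adding an edge under Position centrality}

Theorem \ref{centralities} leaves open the possibility that Position centrality is stable for particular functionalities, as it is for the attachment game. In this section we show that all such functionalities are close to a multiple of that game.

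Let $\Ex_p$ denote expectation when each edge belongs to a random set $L$ independently with probability $p$. By the formula of Owen (1972),
\begin{equation}
\phi_e(E,w^v)=\int_0^1\Ex_p\bigl[w^v(L+e)-w^v(L-e)\bigr]\,dp.
\label{owen}
\end{equation}
For a functionality, the bracket equals $m(a,b)$ if the ends of $e$ lie in different components of $(N,L-e)$, of sizes $a$ and $b$. Otherwise it is $0$.

We use the following test. Take a graph $H$ and two of its nodes $x\ne y$, attach a new leaf $i$ to $x$, and let $\Delta$ be the change in $\pi_i$ when the edge $\{i,y\}$ is then added. Let $A$ and $B$ be the sizes of the components of $x$ and $y$ in the random subgraph of $H$, and let $I$ be the indicator that these components differ. Before the addition, the integrand in \eqref{owen} for $\{i,x\}$ is $\Ex_p[d(A)]$. Afterwards it is $\Ex_p[(1-p)d(A)+pI\,m(A,B+1)]$, and symmetrically for $\{i,y\}$. Therefore
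\begin{equation}
2\Delta=\int_0^1\Ex_p\Bigl[(1-p)\,d(B)-p\,d(A)+pI\bigl(m(A,B+1)+m(A+1,B)\bigr)\Bigr]dp.
\label{test}
\end{equation}
The next two lemmas, whose proofs are in the Appendix, evaluate this expression for two choices of $H$.

\begin{lemma}
\label{clique}
There is an absolute constant $C$ with the following property. If $H$ is the complete graph on $n\geq 2$ nodes and $d(n)=\max_{s\le n}d(s)$, then
$$2n\Delta\le d(1)-(1-Cn^{-2/3})\,d(n).$$
\end{lemma}

By Fekete's lemma, $c=\lim_s f(s)/s=\sup_s f(s)/s$ exists in $[0,\infty]$. If $d$ is bounded, then $c$ is finite and $g(s)=cs-f(s)$ is subadditive, with $0\le g(s)\le cs$ and $g(1)=c$.

\begin{lemma}
\label{hub}
Suppose that $d$ is bounded and that Position centrality is stable for $f$. Then, for every integer $\ell\ge1$ and $\theta=\ell/(\ell+1)$,
$$(1-\theta)\sum_{j\ge0}\theta^j g(j+1)\le c.$$
\end{lemma}

\begin{theorem}
\label{position}
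Let $f$ be a functionality.
\begin{enumerate}[$(i)$]
\item If Position centrality is stable for $f$, then there is a constant $c\geq 0$ such that $c(s-6)\le f(s)\le cs$ for all $s\ge1$.
\item If $f$ is convex, then Position centrality is stable for $f$ if and only if $f(s)=c(s-1)$ for some $c\ge0$.
\item Position centrality is stable for $f$, and a new edge never benefits a node other than its ends, if and only if $d(1)\ge d(2)\ge d(3)\ge\cdots$.
\end{enumerate}
\end{theorem}

\begin{proof}
$(i)$ If $d$ were unbounded, there would be arbitrarily large $n$ with $d(n)=\max_{s\le n}d(s)>2d(1)$, and Lemma \ref{clique} would give $\Delta<0$. So $d$ is bounded and Lemma \ref{hub} applies. Since $\theta^j\ge1/3$ for $j\le\ell$,
$$\frac1{\ell+1}\sum_{b=1}^{\ell+1}g(b)\le3c.$$
For $s=\ell+2$, averaging $g(s)\le g(b)+g(s-b)$ over $1\le b\le s-1$ gives $g(s)\le6c$. The same bound is trivial for $s\le2$.

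$(ii)$ If $d$ is nondecreasing and not constant, then Lemma \ref{clique} applies for every $n$ and gives $\Delta<0$ for all large $n$. If $d$ is constant, then $f(s)=c(s-1)$. Stability in this case is Proposition 11 of L\'opez {\it et al.} (2023), and it also follows from $(iii)$.

$(iii)$ Let $d$ be nonincreasing. Then $m(a+1,b)-m(a,b)=d(a+b)-d(a)\le0$. Since also $m\geq 0$, the bracket in \eqref{owen} is nonincreasing in $L$. Hence a new edge does not increase the Shapley value of any old edge, and no node other than its ends can gain. For an end $i$, efficiency of the Shapley value gives
$$2\pi_i(v,E)=w^v(E)-\sum_{e\in E\setminus E_i}\phi_e(E,w^v).$$
When the edge is added, the first term does not decrease and the sum does not increase. So $i$ does not lose.

Conversely, take the chain on the nodes $1,\dots,n$, with $n\ge2$, and join $n$ to an isolated node. By \eqref{owen}, the centrality of node $1$ changes by $(d(n)-d(n-1))/(2n)$. If this is never positive, then $d$ is nonincreasing.
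\end{proof}

The proof of $(ii)$ exhibits one situation that produces a loss for every convex functionality other than the multiples of the attachment game. A node with a single edge to a sufficiently large complete community loses centrality when it acquires a second one. This applies in particular to the messages and conferences games.

Part $(i)$ also limits what a stable Position centrality can measure. It gives $m\le12c$, and hence $\pi_i\le6c\,|E_i|$ by \eqref{owen}. A node of small degree thus has small centrality, however large the communities between which it intermediates.

\begin{example}
Consider the messages game on the chain $1,\dots,n$, with $n\ge3$. By \eqref{owen}, the centrality of node $1$ is $1+\frac12+\dots+\frac1{n-1}$. After the edge $\{1,3\}$ is added, it becomes
$$\int_0^1\bigl[(1-p)(1+2p)+(1+4p)(1-p^{n-2})\bigr]dp=\frac{23}6-\frac1{n-1}-\frac4n.$$
Node $1$ loses already for $n=21$, and the fraction of its centrality that it keeps tends to $0$ as $n$ grows. The messages game is convex, so the end of a chain need not have the least Position centrality among connected graphs of the same size. Proposition 8 of L\'opez {\it et al.} (2023) therefore does not hold as stated. We have made no use of that proposition.
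\end{example}

\section{Some conclusions}

Myerson obtained stability as a consequence of fairness. We have shown that, for superadditive games and under four standard axioms, the implication can be reversed. The losses observed by L\'opez {\it et al.} (2023) are thus shared by every unfair rule that satisfies those axioms. They cannot be avoided by restricting to symmetric games and replacing degree shares with another unequal rational sharing scheme. Within the convex members of the Position family, stability singles out the Position attachment centrality, up to scale.

Two questions remain open. We do not know whether rationality can be removed from Theorem \ref{centralities}, although Proposition \ref{relays} shows that it is not needed when relays are allowed. Also, when $d$ is not monotone, Theorem \ref{position} gives only a necessary condition for the stability of Position centrality.

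\section*{Appendix}

\begin{proof}[Proof of Lemma \ref{rational}]
Write $\rho=P/Q$ with $Q(0)\ne0$. The sequence $\rho$ grows at most polynomially, so the series below converge absolutely. For $t>0$,
$$\sum_{K\ge0}\exp(-t)\frac{t^K}{K!}\,U_K=\sum_{a\ge0}\rho(a)\frac{((z-1)t)^a}{a!}.$$
The left-hand side is an average of the $U_K$. Hence the smooth function
$$h(y)=\sum_{a\ge0}\rho(a)\frac{(-1)^a\exp(ay)}{a!},\qquad y\in\mathbb{R},$$
takes all its values in the given interval. Let $\partial$ denote differentiation in $y$. Differentiating term by term,
$$Q(\partial)h(y)=P(\partial)\exp(-\exp y)\longrightarrow0\quad\text{as }y\to+\infty.$$
Let $\chi$ be a smooth probability density supported in $[1,2]$, and put $\chi_\tau(y)=\chi(y/\tau)/\tau$. The $j$-th derivative of $\chi_\tau$ has $L^1$ norm $O(\tau^{-j})$. Since $h$ is bounded, integration by parts gives
$$\int\chi_\tau\,Q(\partial)h=\int h\,Q(-\partial)\chi_\tau=Q(0)\int\chi_\tau h+O(1/\tau).$$
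The left-hand side tends to $0$ as $\tau\to\infty$. So the averages $\int\chi_\tau h$, which belong to the closed interval, tend to $0$.
\end{proof}

In the remaining proofs we put $p_n=n^{-2/3}$ and use a standard estimate. Uniformly for $p\ge p_n$, the random subgraph of the complete graph on $n$ nodes is disconnected with probability at most
\begin{equation}
\sum_{1\le s\le n/2}\binom ns(1-p)^{s(n-s)}\le\sum_{1\le s\le n/2}\bigl(n\exp(-pn/2)\bigr)^s=O(n^{-4}).
\label{connected}
\end{equation}

\begin{proof}[Proof of Lemma \ref{clique}]
Let $M=d(n)$. All implied constants are absolute. The variables $A$ and $B$ have the same distribution and $\int_0^1(1-2p)\,dp=0$. So the first two terms of \eqref{test} contribute
$$-\int_0^1(1-2p)\,\Ex_p[M-d(A)]\,dp,$$
where $0\le M-d(A)\le M$. For $p\ge1/2$ the expectation is $O(Mn^{-4})$ by \eqref{connected}. For $p\le1/2$ we keep only the event $A=1$, of probability $(1-p)^{n-1}$, and we use
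$$\int_0^{1/2}(1-2p)(1-p)^{n-1}dp\ge\int_0^1(1-2p)(1-p)^{n-1}dp=\frac1n-\frac2{n(n+1)}.$$
The contribution is therefore at most $(d(1)-M)/n+O(Mn^{-2})$.

If $I=1$, then $A+B\le n$, and
$$m(A+1,B)=m(A,B)+d(A+B)-d(A)\le m(A,B)+M.$$
The same bound holds for $m(A,B+1)$. Thus the last term of \eqref{test} contributes at most $2\int_0^1pG(p)\,dp$, where $G(p)=\Ex_p[I(m(A,B)+M)]$. Now $m+M$ is the surplus of the functionality $f^*(s)=f(s)+M(s-1)$, and $f^*(n)\le2(n-1)M$. Since $I=1$ requires the edge $\{x,y\}$ to be absent, $G(p)$ is $1-p$ times the integrand of \eqref{owen} for that edge of $H$ and $f^*$. All the edges of $H$ have the same Shapley value, so
$$\int_0^1G(p)\,dp\le f^*(n)\Big/\binom n2\le\frac{4M}n.$$
For $p\ge p_n$, \eqref{connected} gives $G(p)=O(Mn^{-3})$. Splitting the integral at $p_n$, we get $\int_0^1pG(p)\,dp=O(Mn^{-5/3})$. Adding the two contributions proves the lemma.
\end{proof}

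\begin{proof}[Proof of Lemma \ref{hub}]
Fix $k\ge1$. For $n\ge k$, let $H$ consist of a clique on $n$ nodes that contains $x$, a further node $y$ adjacent to $k$ nodes of the clique, and $\ell k$ leaves attached to $y$.

Since $d$ is bounded, the bracket in \eqref{test} is $O(1+pn)$ for every subgraph of $H$. The range $p\le p_n$ thus contributes $O(n^{-1/3})$. Together with \eqref{connected}, this shows that \eqref{test} changes by $o(1)$, as $n\to\infty$, if all the edges of the clique are declared present.

After this modification, let $W$ be one plus the number of retained leaf edges, so that $W-1$ is binomial with parameters $\ell k$ and $p$. With probability $(1-p)^k$, independently of $W$, we have $I=1$, $A=n$ and $B=W$. Otherwise $I=0$ and $A=B=n+W$. The modified integral is a constant plus a finite linear combination of terms $d(n+a)$ and $m(n+a,b)$, with coefficients that do not depend on $n$.

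Take Ces\`aro means in $n$. For fixed $a$ and $b$, the means of $d(n+a)$ tend to $c$, by telescoping. Those of
$$m(n+a,b)=d(n+a)+\dots+d(n+a+b-1)-f(b)$$
tend to $g(b)$. Using $d(W)=c+g(W)-g(W+1)$ and $\int_0^1(1-2p)\,dp=0$, the inequalities $\Delta\ge0$ give in the limit
$$\int_0^1(1-p)^k\,\Ex_p\bigl[g(W)-(1-2p)\,g(W+1)\bigr]\,dp\ge0.$$

Now substitute $p=t/k$, multiply by $k$ and let $k\to\infty$. For fixed $t$, the variable $W-1$ converges in distribution, with bounded second moments, to a Poisson variable of mean $\ell t$. Since $0\le g(s)\le cs$, the expectations converge, and the integrand is dominated by $2c(2+\ell t)\exp(-t)$. Moreover,
$$\int_0^\infty\exp(-t)\exp(-\ell t)\frac{(\ell t)^j}{j!}\,dt=(1-\theta)\theta^j.$$
We obtain $\Sigma_1\ge\Sigma_2$, where $\Sigma_q=(1-\theta)\sum_{j\ge0}\theta^jg(j+q)$. Finally,
$$\Sigma_1=(1-\theta)c+\theta\Sigma_2\le(1-\theta)c+\theta\Sigma_1,$$
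so $\Sigma_1\le c$.
\end{proof}

\end{document}
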